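\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{Assumption}[thm]{Assumption}
\newenvironment{Proof}{\noindent\textsc{Proof.}}{\mbox{ }\hfill$\Box$\vspace{2mm}}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diam}{\operatorname{diam}}

\title{Optimal Rates of Convergence for the Affine-Envelope Method in
Variational Problems with Convexity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekeland and Moreno-Bromberg approximate the solutions of Principal-Agent
problems by maxima of affine functions, and show that these approximations
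converge. We determine the rate. With $N$ nodes in dimension $n$ the error is
$O(N^{-1/n})$, whatever the regularity of the minimizer. The uniform grid
attains this rate for every bounded density. If there is an outside option,
suitably chosen nodes attain it for every probability measure and every
continuous cost. For $n\ge2$, no method that returns $N$ affine pieces does
better in the worst case. For $n\ge2$, arbitrary measures and strongly convex
costs, the best worst-case rate on the uniform grid is $N^{-2/(3n)}$.
\end{abstract}

\section{Introduction}

Minimization over convex functions has a long history, which begins with
Newton's question about the shape of least resistance. In economics the
constraint expresses incentive compatibility. A monopolist who cannot observe
the tastes of her customers must let them choose from a price list, and their
resulting utility is a convex function of their type. Mussa and Rosen \cite{MR}
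treated one-dimensional types. The multidimensional problem, studied by
Armstrong \cite{A} and by Rochet and Chon\'e \cite{RC}, can rarely be solved by
hand. Numerical methods for it were proposed by Carlier, Lachand-Robert and
Maury \cite{CLM}, Aguilera and Morin \cite{AM}, Oberman \cite{O}, M\'erigot and
Oudet \cite{MO} and Mirebeau \cite{M}, among others. We are concerned with the
method of Ekeland and Moreno-Bromberg \cite{EM}. It attaches a value and a slope
to each of the $N=k^n$ points of a grid, solves a finite program, and returns
the maximum of the corresponding affine functions. The main theorem of
\cite{EM} says that the energies of these functions tend to the minimum. It is
stated for uniformly distributed types and a strictly convex $C^1$ cost, and it
gives no rate.

Carlier and Dupuis \cite{CD} extended this discretization to more general
preferences. M\'erigot and Oudet \cite{MO} showed that their own discrete
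admissible sets lie within uniform distance $O(k^{-1/3})$ of the Lipschitz convex
functions. The best general error bound we know for the program of \cite{EM}
comes from mechanism design, where a small discount on all prices is used to
protect a price list against errors in the distribution of types. This device is
attributed to Nisan in \cite{BBHM}, and Madar\'asz and Prat \cite{MP} apply it
to profit margins. Hart and Nisan \cite{HN} proved that the resulting loss is at
most of the order of the square root of the Wasserstein distance between the two
distributions. On the grid this gives $k^{-1/2}=N^{-1/(2n)}$. No choice of $N$
nodes gets more from their inequality, even for uniform types. A related
question is how much is lost by offering only $N$ contracts. Optimal menus are
generically infinite \cite{LNP}. Bergemann, Yeh and Zhang \cite{BYZ} obtain a
loss of order $N^{-2/n}$ in models that reduce to vector quantization, and
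Gonczarowski \cite{G} gives upper and lower bounds, which do not match, for two
goods without production costs.

In this paper we find the exact worst-case rates. The algorithm of \cite{EM} has
error $O(1/k)=O(N^{-1/n})$ for every bounded density and every Lipschitz cost
(Theorem \ref{main}(a)). With other nodes and a discount, the same program has
error $O(N^{-1/n})$ for \emph{every} distribution of types (Theorem
\ref{main}(b)). The nodes come from a partition on which all convex Lipschitz
functions are simultaneously close to affine, on average. For $n\ge2$ this rate
is optimal among \emph{all} maxima of $N$ affine functions, however they are
computed, already for a quadratic cost and bounded densities (Theorem
\ref{lower}). In particular, the quantization rate $N^{-2/n}$ does not hold
uniformly over bounded densities. Finally, the change of nodes cannot be avoided:
for arbitrary distributions and strongly convex costs, the best rate on the grid
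is $k^{-2/3}$ (Theorems \ref{main}(c) and \ref{lowergrid}). To our knowledge
these rates are new.

Section \ref{setting} fixes the notation and describes two ways of discounting.
Section \ref{algorithm} contains the algorithm and the error estimates, and
Section \ref{examples} the examples that show them to be sharp. After the
conclusions, an appendix proves the results on convex functions that we use,
including the existence of the partition.

\section{Setting}\label{setting}

Our notation is the following.
\begin{itemize}
\item $\Theta=[a,b]^n$, and $\mu$ is a Borel probability measure on $\Theta$.
\item $Q\subset\re^n$ is non-empty, compact and convex, and $R:=\max_{q\in Q}|q|$.
\item $L(\theta,z,p):=z-\theta\cdot p+C(p)$, where $C:Q\to\re$ is continuous.
\item $\cF$ is the set of convex $v:\re^n\to\re$ whose subgradients all lie in
$Q$, and $\cC:=\{v\in\cF\mid v\ge0\text{ on }\Theta\}$.
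\item $\ell_v(\theta):=\min_{p\in\partial v(\theta)}L(\theta,v(\theta),p)$ and
$I_\mu[v]:=\int_\Theta\ell_v\,d\mu$.
\item $\Delta_zv(x):=v(x+z)+v(x-z)-2v(x)$. The ball $B(x,r)$ is closed, $|E|$ is
the Lebesgue measure of a set $E$, and $e_1,\dots,e_n$ is the standard basis.
\end{itemize}
The function $\ell_v$ is bounded and lower semicontinuous on $\Theta$. The
minimum in its definition means that indifferent agents act in the principal's
favor. We want to estimate
\[
\cP(\mu):=\inf_{v\in\cC}I_\mu[v]
\]
and to find a function that nearly attains it. A convex function on $\Theta$ with
gradient in $Q$ a.e.\ agrees in the interior of $\Theta$ with an element of
$\cF$, namely the supremum of its tangent planes. So when $\mu$ has a density
this is the problem of \cite{EM}.

For general measures we need the outside option of the economic model. The
following assumption is in force only where we say so.

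\begin{Assumption}\label{out} $0\in Q$ and $C(0)=0$. \end{Assumption}

Put $G:=\max_{\Theta\times Q}(\theta\cdot q-C(q))$. Then $L(\theta,z,p)\ge-G$
whenever $z\ge0$.

\begin{definition} Under Assumption \ref{out}, a {\sc menu} is a compact set
$M\subset Q\times\re$ that contains $(0,0)$. The pair $(q,g)$ stands for the
product $q$ sold with profit margin $g$. For $0\le t\le1$ we set
\[
w_t(\theta):=\max_{(q,g)\in M}\{\theta\cdot q-C(q)-(1-t)g\}.
\]
\end{definition}
Each $w_t$ belongs to $\cC$. This is the discount of \cite{BBHM,MP,HN}.

\begin{prop}\label{discount} Let $0<t\le1$ and $\theta\in\Theta$. Then
\[
\ell_{w_t}(\theta)\le-\frac{1-t}{t}\,\big(w_t(\theta)-w_0(\theta)\big).
\]
If $(q,g)$ attains the maximum in $w_0(\theta)$, then
$w_t(\theta)-w_0(\theta)\ge tg$.
\end{prop}
\begin{Proof} Let $(q',g')$ attain the maximum in $w_t(\theta)$. Then
$q'\in\partial w_t(\theta)$ and $L(\theta,w_t(\theta),q')=-(1-t)g'$. Using
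$(q',g')$ as a competitor in $w_0(\theta)$ gives
$tg'\ge w_t(\theta)-w_0(\theta)$, and the first claim follows. For the second,
use $(q,g)$ as a competitor in $w_t(\theta)$.
\end{Proof}

We call $C$ {\sc $\lambda$-convex} if $\lambda>0$ and
$C-\frac\lambda2|\cdot|^2$ is convex. For such costs it pays to offer the
intermediate products as well before discounting. Given $v\in\cC$ and $0<t<1$,
let $\pi$ be the convex conjugate of $\max\{v,0\}$ and set
\begin{equation}\label{vt}
v^{[t]}(\theta):=\max_{q\in Q}\{\theta\cdot q-(1-t)\pi(q)-tC(q)\}.
\end{equation}

\begin{prop}\label{strong} Let Assumption \ref{out} hold and let $C$ be
$\lambda$-convex. Then $v^{[t]}\in\cC$, and for all $\theta,\theta'\in\Theta$
\[
\ell_{v^{[t]}}(\theta')\le\ell_v(\theta)+tG+\frac{|\theta-\theta'|^2}{2\lambda t^2}.
\]
\end{prop}
\begin{Proof} Since $\pi(0)\le0$ we have $v^{[t]}\ge0$, so $v^{[t]}\in\cC$.
Write $g:=\pi-C$. Let $q\in\partial v(\theta)$ attain $\ell_v(\theta)$. It is also a
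subgradient of $\max\{v,0\}$ at $\theta$, so $\ell_v(\theta)=-g(q)$. Let $q'$
attain the maximum in (\ref{vt}) at $\theta'$, so that
$\ell_{v^{[t]}}(\theta')\le-(1-t)g(q')$. As $(1-t)\pi+tC=\pi-tg$ is
$t\lambda$-convex,
\[
\theta'\cdot q'-\pi(q')+tg(q')\ge\theta'\cdot q-\pi(q)+tg(q)+\tfrac{t\lambda}{2}|q-q'|^2 .
\]
Adding $\theta\cdot q-\pi(q)\ge\theta\cdot q'-\pi(q')$ we obtain
\[
t\big(g(q')-g(q)\big)\ge(\theta'-\theta)\cdot(q-q')+\tfrac{t\lambda}{2}|q-q'|^2
\ge-\frac{|\theta-\theta'|^2}{2\lambda t}.
\]
The claim follows because $g(q)\le G$.
\end{Proof}

\section{Description of the Algorithm}\label{algorithm}

Steps 2 and 3 below, applied to the grid, are the algorithm of \cite{EM}.

\begin{enumerate}
\item We partition $\Theta$ into Borel sets $\sigma_i$, put $m_i:=\mu(\sigma_i)$
and choose nodes $\theta_i\in\Theta$ in one of two ways.
\begin{itemize}
\item {\sc The grid.} The $\sigma_i$ are the $k^n$ cubes obtained by cutting each
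side into $k$ intervals of length $h:=(b-a)/k$. The $\theta_i$ are their centers.
\item {\sc Adapted nodes.} The $\sigma_i$ are the sets, at most $N$ in number,
given by Theorem \ref{partition}. We discard those with $m_i=0$, and $\theta_i$
is the barycenter of $\mu$ on $\sigma_i$.
\end{itemize}
We write $\nu:=\sum_im_i\delta_{\theta_i}$.

\item We solve the program
\begin{equation}\label{program}
J:=\min\sum_im_iL(\theta_i,v_i,D_i)
\end{equation}
subject to $v_i\ge0$, $D_i\in Q$ and $v_j\ge v_i+D_i\cdot(\theta_j-\theta_i)$ for
all $i,j$.

\item For any solution $(\bar v_i,\bar D_i)$ we set
$p_i(\theta):=\bar v_i+\bar D_i\cdot(\theta-\theta_i)$ and $\bar v:=\max_ip_i$.

\item We turn $\bar v$ into an element of $\cC$. The simplest way is
$\hat v:=\bar v-\min_\Theta\bar v$. Under Assumption \ref{out} we may instead put
$g_i:=-L(\theta_i,\bar v_i,\bar D_i)$ and discount the menu formed by $(0,0)$ and
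the pairs $(\bar D_i,g_i)$. This gives
\[
\bar w_t:=\max\Big\{0,\ \max_i\,(p_i+tg_i)\Big\}.
\]
\end{enumerate}

\begin{rem}\label{basic} The constraints give
$|v_i-v_j|\le R|\theta_i-\theta_j|$, and subtracting $\min_iv_i$ from all the
values preserves them. Hence (\ref{program}) has a solution, and every solution
has $\min_i\bar v_i=0$. Moreover $\bar v(\theta_i)=\bar v_i$ and
$\bar D_i\in\partial\bar v(\theta_i)$. The values and subgradients of any
$v\in\cC$ at the nodes are feasible, so $J\le I_\nu[v]$. Under Assumption
\ref{out} it follows that $J=I_\nu[\bar w_0]=\cP(\nu)$.
\end{rem}

\begin{rem} The program is convex if $C$ is convex. The adapted nodes depend on
$\mu$ and $N$, but not on $Q$ or $C$.
\end{rem}

\subsection{Convergence of the Algorithm}

For bounded densities, the sum in (\ref{program}) approximates the integral
uniformly over $\cF$.

\begin{prop}\label{consistency} Suppose $\mu$ has a density bounded by $F$ and
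$C$ is Lipschitz. On the grid, for all $v\in\cF$ and $D_i\in\partial v(\theta_i)$,
\[
\Big|I_\mu[v]-\sum_im_iL(\theta_i,v(\theta_i),D_i)\Big|\le\frac ck,
\]
where $c$ depends only on $n,a,b,R,F$ and the Lipschitz constant of $C$.
\end{prop}
\begin{Proof} For $\theta\in\sigma_i$ and $p\in\partial v(\theta)$,
\[
|L(\theta,v(\theta),p)-L(\theta_i,v(\theta_i),D_i)|
\le2R\sqrt n\,h+c'\diam\partial v\big(B(\theta_i,\sqrt n\,h)\big),
\]
where $c'=\max_\Theta|\theta|+\operatorname{Lip}C$. Integrate over $\sigma_i$ and
sum. We have $m_i\le Fh^n$, and by Lemma \ref{osc} the diameters add up to at
most a constant times $Rk^{n-1}$.
\end{Proof}

No such estimate holds for general $\mu$, because $\ell_v$ may jump where $\mu$
is concentrated. Proposition \ref{discount} lets us replace $\ell_v$ by a
difference of two convex functions.

\begin{prop}\label{stability} Let Assumption \ref{out} hold, and suppose that
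$0\le\int w\,d\mu-\int w\,d\nu\le d$ for all $w\in\cF$. Then for $0<t\le1$
\[
I_\mu[\bar w_t]\le J+tG+\frac dt\qquad\text{and}\qquad J\le\cP(\mu)+tG+\frac dt .
\]
\end{prop}
\begin{Proof} For any menu, the integrals of $w_t-w_0$ with respect to $\mu$ and
$\nu$ differ by at most $d$. The pair $(\bar D_i,g_i)$ attains the maximum in
$\bar w_0(\theta_i)$. So Proposition \ref{discount} gives
$\int(\bar w_t-\bar w_0)\,d\nu\ge-tJ$ and
\[
I_\mu[\bar w_t]\le-\frac{1-t}{t}\int(\bar w_t-\bar w_0)\,d\mu
\le(1-t)J+\frac dt\le J+tG+\frac dt .
\]
Now let $v\in\cC$. Consider the menu formed by $(0,0)$ and all pairs
$(p,-L(\theta,v(\theta),p))$ with $\theta\in\Theta$ and $p\in\partial v(\theta)$.
For this menu $w_0=v$ on $\Theta$, and Proposition \ref{discount} gives
$w_t-w_0\ge-t\ell_v$ there. With the roles of $\mu$ and $\nu$ exchanged we get
\[
J\le I_\nu[w_t]\le(1-t)I_\mu[v]+\frac dt\le I_\mu[v]+tG+\frac dt .
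\]
It remains to take the infimum over $v$.
\end{Proof}

We are ready for the main result.

\begin{thm}\label{main}
\begin{enumerate}
\item[(a)] Suppose $\mu$ has a bounded density and $C$ is Lipschitz. On the grid,
\[
|J-\cP(\mu)|+\big|I_\mu[\bar v]-\cP(\mu)\big|\le\frac ck,
\qquad 0\le I_\mu[\hat v]-\cP(\mu)\le\frac ck,
\]
where $c$ depends only on the quantities listed in Proposition \ref{consistency}.

\item[(b)] Let Assumption \ref{out} hold and let $\mu$ be arbitrary. With at most
$N$ adapted nodes and $t=N^{-1/n}$,
\[
|J-\cP(\mu)|\le AN^{-1/n},\qquad0\le I_\mu[\bar w_t]-\cP(\mu)\le2AN^{-1/n},
\]
where $A=G+c_nR(b-a)$ and $c_n$ depends only on $n$.

\item[(c)] Let Assumption \ref{out} hold, let $\mu$ be arbitrary and let $C$ be
$\lambda$-convex. On the grid, with $k\ge2$ and $t=k^{-2/3}$,
\[
|J-\cP(\mu)|\le A'k^{-2/3},\qquad
0\le I_\mu\big[\bar w_0^{[t]}\big]-\cP(\mu)\le2A'k^{-2/3},
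\]
where $A'=G+n(b-a)^2/(8\lambda)$.
\end{enumerate}
\end{thm}
\begin{Proof} (a) Proposition \ref{consistency}, applied to each $v\in\cC$ and
then to $\bar v$, gives $J\le\cP(\mu)+c/k$ and $|I_\mu[\bar v]-J|\le c/k$. Since
$\min_i\bar v(\theta_i)=0$, we have $-R\sqrt n\,h\le\min_\Theta\bar v\le0$.
Therefore
\[
\cP(\mu)\le I_\mu[\hat v]\le I_\mu[\bar v]+R\sqrt n\,h .
\]
These inequalities give (a), with a larger $c$.

(b) By Theorem \ref{partition}, Proposition \ref{stability} applies with
$d=c_nR(b-a)N^{-2/n}$. Then $tG+d/t=At$, and
$\cP(\mu)\le I_\mu[\bar w_t]\le J+At\le\cP(\mu)+2At$.

(c) For $\theta\in\sigma_i$ we have $|\theta-\theta_i|^2\le nh^2/4$. Apply
Proposition \ref{strong} to the pairs $(\theta,\theta_i)$ and
$(\theta_i,\theta)$ and integrate. For all $v\in\cC$ this yields
\[
J\le I_\nu[v^{[t]}]\le I_\mu[v]+A't,\qquad I_\mu[v^{[t]}]\le I_\nu[v]+A't .
\]
Take the infimum in the first inequality and $v=\bar w_0$ in the second.
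\end{Proof}

Part (a) contains the main theorem of \cite{EM}, since a $C^1$ cost is Lipschitz
on $Q$.

\begin{rem} Suppose $\mu$ has a density, $C$ is $\lambda$-convex and $u$ is a
minimizer. For $v\in\cC$, the inequality $I_\mu[(u+v)/2]\ge I_\mu[u]$ gives
$\frac\lambda4\int|\nabla v-\nabla u|^2d\mu\le I_\mu[v]-\cP(\mu)$. So in (a) and
(b) the gradients converge in $L^2(\mu)$ with error $O(N^{-1/(2n)})$.
\end{rem}

\begin{rem} Part (b) extends to other preferences. Let $Q$ be a compact metric
space and $U:\Theta\times Q\to\re$ be continuous, with $U(\cdot,q_0)=0=C(q_0)$
for some $q_0$. Suppose that for some constant $\Lambda$ all the functions
$U(\cdot,q)+\Lambda|\cdot|^2$ are convex and $R$-Lipschitz on $\Theta$. Replace
$\theta\cdot q$ by $U(\theta,q)$, convexity by $U$-convexity and subgradients by
$U$-subgradients. Then $w_t+\Lambda|\cdot|^2$ has a convex $R$-Lipschitz
extension to $\re^n$, and the quadratic term cancels in $w_t-w_0$. The proofs of
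Propositions \ref{discount} and \ref{stability} are otherwise unchanged.
\end{rem}

\section{Examples}\label{examples}

In this section we show that the exponents in Theorem \ref{main} cannot be
improved. The cost is always $C(q)=\frac12|q|^2$.

\subsection{The Mussa-Rosen Problem with Uniform Types}\label{uniform}

Let $\Theta=[2,3]$ and $Q=[0,3]$, and let $\mu$ be uniform. Integration by parts
gives
\[
I_\mu[v]=v(2)+\frac12\int_2^3\big(v'-(2\theta-3)\big)^2d\theta-\frac{13}6,
\]
so $\cP(\mu)=-13/6$. On the grid, the constraints $v_1\ge0$ and
$v_{i+1}\ge v_i+hD_i$ bound the objective from below by
$h\sum_i\big(\frac12D_i^2-(2\theta_i-3+\frac h2)D_i\big)$. Thus the solution has
$\bar D_i=2\theta_i-3+h/2$, with equality in these constraints. Then
$\bar v(2)=-h\bar D_1/2$ and $\bar v'=2\theta-3+O(h)$, whence
\[
J=\cP(\mu)-\frac1k+O(k^{-2}),\qquad I_\mu[\bar v]=\cP(\mu)-\frac1{2k}+O(k^{-2}).
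\]
The same holds on $[2,3]^n$ with $Q=[0,3]\times\{0\}^{n-1}$. So the first estimate
in Theorem \ref{main}(a) is sharp under the hypotheses of \cite{EM}.

\begin{rem} Here $\bar v\notin\cC$, and the inequality
$I_\mu[\bar v]\ge\cP(\mu)$ used in the preprint \cite{EM} fails. This is why
step 4 is needed even for uniform types.
\end{rem}

\subsection{A Density that Requires Many Contracts}

For the rest of this section $n\ge2$, $\Theta=[0,1]^n$ and $Q=[0,2]^n$. Let
$\Omega:=\Theta\cap B(0,1)$ and $f_0:=\mathbf 1_\Omega/|\Omega|$. We identify
densities with measures.

\begin{thm}\label{lower} There is $c>0$, depending only on $n$, with the
following property. For every $N\ge1$ there is a probability density $f\le2f_0$
such that
\[
I_f[v]\ge\cP(f)+cN^{-1/n}
\]
for every $v\in\cC$ that is a maximum of at most $N$ affine functions.
\end{thm}

We shall perturb $f_0$ on small balls, placed so that every long segment meets
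one of them. The perturbation penalizes radial bending inside the balls. A nearly
optimal function must bend between them, and this forces its slopes to spread in
all $n$ directions.

\medskip
\begin{Proof} \emph{Step 1: the unperturbed problem.} We integrate along rays, as
in \cite{A}. With $\xi(\theta):=\frac1n(|\theta|^{-n}-1)\theta$, every $v\in\cF$
satisfies $\int vf_0=v(0)+\int\xi\cdot\nabla v\,f_0$. Hence
\[
I_{f_0}[v]=v(0)+\int\Big(\tfrac12|\nabla v|^2-(\theta-\xi)\cdot\nabla v\Big)f_0 .
\]
Let $u$ be the radial convex function with $u(0)=0$ and radial derivative
$u'(r)=\frac1n\big((n+1)r-r^{1-n}\big)^+$, and put $r_0:=(n+1)^{-1/n}$. On
$\Theta$ we have $\nabla u\in Q$. For $|\theta|\ge r_0$ the vector $\theta-\xi$
equals $\nabla u$. For $|\theta|<r_0$ it is a negative multiple of $\theta$,
while $\nabla u=0$ and $\theta\cdot\nabla v\ge0$. So for $v\in\cC$
\begin{equation}\label{base}
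I_{f_0}[v]\ge P_0+\frac12\int|\nabla v-\nabla u|^2f_0,\qquad
P_0:=-\frac12\int|\nabla u|^2f_0,
\end{equation}
with equality if $v=0$ on $\Theta\cap B(0,r_0)$.

Fix closed cubes $K\subset K'\subset K''$, each in the interior of the next, with
$K''$ in the interior of $\Omega\setminus B(0,r_0)$. On $K''$ the function $u$ is
smooth, $|\xi|\le1$, and the eigenvalues of $\nabla^2u$ lie in an interval
$[\lambda_1,\lambda_2]$ with $\lambda_1>0$.

\emph{Step 2: the perturbation.} Let $\Lambda:=7\sqrt{\lambda_2/\lambda_1}$, and
let $Z$ be a $(\Lambda,T)$-forest (Lemma \ref{forest}). For small $\beta>0$ put
$Z_\beta:=\beta Z\cap K'$, $B_z:=B(z,2\beta)$ and
\[
f_\beta:=f_0+\sum_{z\in Z_\beta}\big(\mathbf 1_{B_z}-\mathbf 1_{B_z+\beta\xi(z)}\big).
\]
The balls $B(z,3\beta)$ are disjoint and lie in $K''$, where $f_0\ge1$. So
$f_\beta$ is a probability density and $f_\beta\le2f_0$.

Let $\varphi_z(\theta):=u(z)+\nabla u(z)\cdot(\theta-z)+5\lambda_2\beta^2$. The
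convex set $\{\varphi_z>u\}$ contains $B(z,3\beta)$ and lies in
$B(z,\beta\sqrt{10\lambda_2/\lambda_1})$, so these sets are disjoint. The function
$\tilde u:=\max\{u,\max_z\varphi_z\}$ is admissible on $\Theta$, and
$|\nabla\tilde u-\nabla u|=O(\beta)$. It is affine on each $B(z,3\beta)$, so
$\ell_{\tilde u}$ is constant there. By the case of equality in (\ref{base}),
\begin{equation}\label{competitor}
\cP(f_\beta)\le I_{f_\beta}[\tilde u]=I_{f_0}[\tilde u]=P_0+O(\beta^2).
\end{equation}

\emph{Step 3: nearly optimal functions.} Let $\kappa\in(0,1]$, to be fixed in
Step 4, and suppose that $v\in\cC$ satisfies
\begin{equation}\label{near}
I_{f_\beta}[v]\le P_0+\kappa\beta .
\end{equation}
All estimates below are uniform over such $v$. For a.e.\ $\theta\in B_z$ write
$\theta'=\theta+\beta\xi(z)$, $p=\nabla v(\theta)$ and $p'=\nabla v(\theta')$.
From $v(\theta)\ge v(\theta')+p'\cdot(\theta-\theta')$ we get
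\begin{equation}\label{penalty}
I_{f_\beta}[v]-I_{f_0}[v]=\sum_z\int_{B_z}\big(\ell_v(\theta)-\ell_v(\theta')\big)d\theta
\ge\sum_z\int_{B_z}\Big(\theta-\frac{p+p'}2\Big)\cdot(p'-p)\,d\theta .
\end{equation}
Assign to each $z$ a nearest point of $\beta\Z^n$. Each lattice point is used a
bounded number of times, so Lemma \ref{osc} gives
$\sum_z\int_{B_z}|p'-p|\,d\theta=O(\beta)$. Now (\ref{base}), (\ref{near}) and
(\ref{penalty}) imply $\int_\Omega|\nabla v-\nabla u|^2=O(\beta)$. By the
Arzel\`a-Ascoli theorem, $v-v(0)\to u$ uniformly on $\Omega$ as $\beta\to0$. Limits
of subgradients are subgradients, so
\begin{equation}\label{close}
\sup\{|q-\nabla u(\theta)|:\theta\in K'',\ q\in\partial v(\theta)\}=o(1).
\end{equation}
Thus $\theta-(p+p')/2=\xi(z)+o(1)$ in (\ref{penalty}). Since $I_{f_0}[v]\ge P_0$,
for small $\beta$ we obtain
\begin{equation}\label{slack}
\sum_zs_z\le2\kappa\beta^{1-n},\qquad\text{where }
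s_z:=\beta^{-n}\int_{B_z}\xi(z)\cdot(p'-p)\,d\theta\ge0 .
\end{equation}

Choose $q(x)\in\partial v(x)$ for each $x\in\beta\Z^n$, and let $\rho:=T+6$. For
$x\in X:=\beta\Z^n\cap K$ define
\[
a_x:=\xi(x)\cdot\big(q(x+\beta e_1)-q(x)\big),\qquad
\Gamma_x:=\partial v\big(B(x,\rho\beta)\big),\qquad\omega_x:=\diam\Gamma_x,
\]
and let $s^x$ be the sum of the $s_z$ with $|z-x|\le(T+2)\beta$. Note that
$a_x\le\omega_x$. By summation by parts and (\ref{close}), replacing $q$ by
$\nabla u$ changes the sum of the $a_x$ along each row parallel to $e_1$ by
$o(1)$. Therefore
\[
\beta^{n-1}\sum_{x\in X}a_x\to\int_K\xi\cdot\nabla^2u\,e_1\,d\theta
=\int_Ku''(|\theta|)\,\xi_1(\theta)\,d\theta>0 .
\]
Let $c_3:=(2\rho+1)^n$, which bounds the overlap of the balls $B(x,\rho\beta)$.
Using also Lemma \ref{osc} and (\ref{slack}), we find $c_1,c_2>0$ independent of
$\kappa$ such that, for small $\beta$,
\begin{equation}\label{sums}
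\sum_Xa_x\ge4c_1\beta^{1-n},\qquad\sum_X\omega_x\le c_2\beta^{1-n},\qquad
\sum_Xs^x\le2c_3\kappa\beta^{1-n}.
\end{equation}

\emph{Step 4: counting slopes.} Let $\gamma:=c_1/c_2$, take $\delta$ from Lemma
\ref{spread}, and fix $\kappa:=\min\{1,c_1\delta/(2c_3)\}$. By (\ref{sums}), the
points with $a_x<\gamma\omega_x$ contribute at most $c_1\beta^{1-n}$ to
$\sum a_x$. So do the other points with $s^x>\delta\omega_x$. The set $X'$ of
remaining points therefore has $\sum_{X'}\omega_x\ge2c_1\beta^{1-n}$. For
$x\in X'$ and small $\beta$, Lemma \ref{spread} applies to
$w=\beta^{-1}v(x+\beta\,\cdot)$, the forest $Z-x/\beta$ and the vectors $\xi(x)$,
$\xi(z)$. It gives $|\Gamma_x|\ge\delta\omega_x^n$.

The conjugate of $v$ is differentiable a.e.\ in its domain, so almost every
vector is a subgradient of $v$ at no more than one point. Hence, for every
$Y\subset X'$,
\begin{equation}\label{overlap}
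\delta\sum_{x\in Y}\omega_x^n\le c_3\Big|\bigcup_{x\in Y}\Gamma_x\Big|\le2^nc_3 .
\end{equation}
As $n\ge2$, we can define $H$ by $H^{n-1}=2^nc_3/(\delta c_1)$. By
(\ref{overlap}), the points of $X'$ with $\omega_x>H\beta$ contribute at most
$c_1\beta^{1-n}$ to $\sum\omega_x$. So $Y:=\{x\in X'\mid\omega_x\le H\beta\}$ has
$\sum_Y\omega_x\ge c_1\beta^{1-n}$. Since $\#Y\le\beta^{-n}$, H\"older's
inequality gives $\sum_Y\omega_x^n\ge c_1^n$, and by (\ref{overlap})
\[
\Big|\bigcup_{x\in Y}\Gamma_x\Big|\ge\delta c_1^n/c_3 .
\]
If $v$ is a maximum of at most $N$ affine functions, each $\Gamma_x$ contains one
of their slopes. The union is then covered by $N$ balls of radius $H\beta$. Thus
$N\ge c_4\beta^{-n}$, with $c_4>0$ depending only on $n$.

Given $N$, take $\beta=c_5N^{-1/n}$, where $c_5$ is small enough for all of the
above and $c_5^n<c_4$. Then (\ref{near}) fails for every $v\in\cC$ with at most
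$N$ pieces. By (\ref{competitor}), and for $c_5$ smaller if necessary, every such
$v$ has $I_{f_\beta}[v]\ge\cP(f_\beta)+\kappa\beta/2$.
\end{Proof}

The functions $\hat v$ and $\bar w_t$ in Theorem \ref{main}(a) and (b) have at
most $k^n$ and $N+1$ pieces. Both are therefore optimal, in the worst case, up to
a constant factor.

\subsection{Distributions that the Grid Cannot Distinguish}

The next example shows that no method which sees only the weights $m_i$ of the
grid can improve on Theorem \ref{main}(c), either for the value or for the
minimizer. The exponent $2/3$ also arises in a different problem, that of the
gain from relaxing incentive constraints \cite{BBC}.

\begin{thm}\label{lowergrid} For all large $k$ there are probability measures
$\mu^+$ and $\mu^-$ that give the same mass to each cube of the grid, and such
that $\mu^0:=\frac12(\mu^++\mu^-)$ satisfies
\[
\cP(\mu^0)\ge\max_\pm\cP(\mu^\pm)+\tfrac1{100}k^{-2/3}.
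\]
In particular, every $v\in\cC$ has
$\max_\pm\big(I_{\mu^\pm}[v]-\cP(\mu^\pm)\big)\ge\frac1{100}k^{-2/3}$.
\end{thm}
\begin{Proof} Let $1/\beta$ be the least even integer not below $4k^{2/3}$, and
let $x_j:=j\beta$ for $1\le j\le1/\beta$. The measures $\mu^\pm$ put mass $\beta$
at each point $\theta_j:=x_je_1+\frac h2\chi_je_2$. For $\mu^+$ we take $\chi_j=1$
if $j$ is even and $\chi_j=0$ if $j$ is odd, and for $\mu^-$ the opposite. They
give the same mass to each cube.

The measure $\mu^0$ is the average of the uniform measures on two rows parallel
to $e_1$. Let $v\in\cC$. On either row, let $v_j$ be the values of $v$ and let
$q_j\ge0$ be the first components of subgradients attaining $\ell_v$. At the
$j$-th point, $\ell_v\ge v_j-x_jq_j+\frac12q_j^2-h^2/8$. Also
$v_j\ge\beta\sum_{i<j}q_i$, so $\sum_jv_j\ge\sum_j(1-x_j)q_j$. Minimizing over
each $q_j$ gives
\begin{equation}\label{rows}
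\cP(\mu^0)\ge-\frac\beta2\sum_j\big((2x_j-1)^+\big)^2-\frac{h^2}8
=-\frac1{12}-\frac\beta4+O(\beta^2).
\end{equation}

Under $\mu^\pm$ the principal can use the second quality to separate neighboring
types. Let $\phi(x):=((x-\frac12)^+)^2$ and $\eta:=4\beta^2/h$, so that
$\eta^2\le\beta/4$. Put $q_j:=2x_j-1+2\beta$ if $x_j\ge\frac12$ and $q_j:=0$
otherwise, and
\[
v_j:=\phi(x_j)+\beta^2\chi_j,\qquad D_j:=q_je_1+\eta\chi_je_2\in Q .
\]
Then
\[
v_i+D_i\cdot(\theta_j-\theta_i)-v_j
=\big[\phi(x_i)+q_i(x_j-x_i)-\phi(x_j)\big]-\beta^2|\chi_i-\chi_j| .
\]
If $x_i<\frac12$ the bracket is non-positive. Otherwise $q_i$ is the slope of the
chord of $\phi$ over $[x_i,x_i+2\beta]$. The bracket is then non-positive unless
$j=i+1$, in which case it equals $\beta^2$ and $\chi_i\ne\chi_j$. So $(v_j,D_j)$
is feasible for (\ref{program}) with $\nu=\mu^\pm$. For $s=x_j-\frac12\ge0$ we
have
\[
\phi(x_j)-x_jq_j+\tfrac12q_j^2=s^2-s+\beta(2s-1)+2\beta^2,
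\]
and the other terms of $L(\theta_j,v_j,D_j)$ add up to
$\chi_j(\frac12\eta^2-\beta^2)$. Summing over $j$ and using Remark \ref{basic},
\[
\cP(\mu^\pm)\le-\frac1{12}-\frac{3\beta}8+\frac{\eta^2}4+O(\beta^2)
\le-\frac1{12}-\frac{5\beta}{16}+O(\beta^2).
\]
This differs from (\ref{rows}) by $\beta/16+O(\beta^2)$, and
$\beta k^{2/3}\to1/4$. The last claim follows from
$I_{\mu^0}=\frac12(I_{\mu^+}+I_{\mu^-})$.
\end{Proof}

\section{Conclusions}

For $n\ge2$, the worst-case loss from restricting the principal to $N$ contracts
has order $N^{-1/n}$, and the program of Ekeland and Moreno-Bromberg attains this
order with $N$ nodes. The grid suffices for bounded densities. For general
distributions the nodes have to be adapted. Two limitations should be noted.
First, the adapted nodes come from an auxiliary convex minimization, and we give
no bound on the cost of computing them. Second, the distributions in Theorems
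\ref{lower} and \ref{lowergrid} depend on $N$ and $k$. For a fixed smooth density
the corrected output may converge faster, as it does in Section \ref{uniform},
where $I_\mu[\hat v]-\cP(\mu)=O(k^{-2})$.

\appendix
\section{Some technical results}

The first lemma is a discrete form of the standard fact that the gradient of a
convex function has bounded variation.

\begin{lemma}\label{osc} Let $v:\re^n\to\re$ be convex and $R$-Lipschitz, let
$h,\rho>0$, and let $X$ be a translate of $h\{1,\dots,k\}^n$. Then
\[
\sum_{x\in X}\diam\partial v\big(B(x,\rho h)\big)\le c(n,\rho)\,Rk^{n-1}.
\]
\end{lemma}
\begin{Proof} Fix an integer $s\ge2\rho\sqrt n$. Take $p_0\in\partial v(x)$ and
let $\psi(z):=v(x+z)-v(x)-p_0\cdot z\ge0$. The convex hull of the points
$\pm she_l$ contains $B(0,2\rho h)$, so $\psi\le\sum_l\Delta_{she_l}v(x)$ on this
ball. Let $|z|\le\rho h$ and $p\in\partial v(x+z)$. A step of length $\rho h$ from
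$z$ in the direction of $p-p_0$ increases $\psi$ by at least $\rho h|p-p_0|$.
Hence
\[
\diam\partial v\big(B(x,\rho h)\big)\le\frac2{\rho h}\sum_{l=1}^n\Delta_{she_l}v(x).
\]
Along each of the $k^{n-1}$ rows parallel to $e_l$, the sum of
$\Delta_{she_l}v(x)$ telescopes to at most $2s$ first differences, each of size at
most $Rsh$.
\end{Proof}

Next we construct the adapted nodes. Second-order errors for barycentric
quadrature of a convex function on the line are studied in \cite{LMP}. Here the
dimension and the measure are arbitrary, and one partition serves all convex
functions. The choice of $\phi$ in the proof imitates the theory of optimal
designs \cite{KW}. The sets $S(x)$ are functional versions of Macbeath regions.
Their covering property goes back to \cite{ELR}, and the idea of counting them
through polar bodies appears in \cite{AAFM}. We prove all that we use.

\begin{thm}\label{partition} For every Borel probability measure $\mu$ on
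$\Theta$ and every $N\ge1$ there is a partition of $\Theta$ into at most $N$ Borel
sets $\sigma_i$, with masses $m_i$ and barycenters $\theta_i$, such that
\[
0\le\int v\,d\mu-\sum_{m_i>0}m_iv(\theta_i)\le c_nR(b-a)N^{-2/n}
\]
for every $R$ and every convex $R$-Lipschitz function $v:\re^n\to\re$.
\end{thm}
\begin{Proof} The lower bound is Jensen's inequality. By scaling we may assume
$\Theta=[0,1]^n$ and $v\in\mathcal K$, where $\mathcal K$ is the set of convex
$1$-Lipschitz functions on $\re^n$ that vanish at $0$. Below, $c$ denotes positive
constants depending only on $n$. For each $\epsilon\in(0,1]$ we shall find a
partition with at most $c\epsilon^{-n/2}$ sets and error at most $c\epsilon$. This
suffices, since for bounded $N$ the trivial partition will do.

\emph{Step 1: an extremal function.} For $\phi\in\mathcal K$ let
\[
Y_\phi(x):=\int_{\re^n}\exp\Big(-\frac{\Delta_z\phi(x)+|z|^2}{\epsilon}\Big)dz .
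\]
The set $\mathcal K$ is convex, and compact for locally uniform convergence. As
$0\le\Delta_z\phi(x)\le2|z|$, dominated convergence shows that
$\int\log Y_\phi\,d\mu$ is continuous in $\phi$. Let $\phi$ be a minimizer, and put
\[
\Phi:=\phi+\tfrac12|\cdot|^2,\qquad V_x(z):=\Delta_z\Phi(x)/\epsilon,\qquad
S(x):=\{z\mid V_x(z)\le1\}.
\]
The function $V_x$ is convex and even, and $V_x(0)=0$. So $S(x)$ is a symmetric
convex body, contained in $B(0,\sqrt\epsilon)$. Let $\langle\cdot\rangle_x$ denote
the mean in $z$ with respect to the density $e^{-V_x}/Y_\phi(x)$. Convexity and
integration by parts give
$\langle V_x\rangle_x\le\langle z\cdot\nabla V_x\rangle_x=n$. The right derivative
of $\int\log Y_{\phi+s(v-\phi)}\,d\mu$ at $s=0$ is non-negative, so
\begin{equation}\label{design}
\int\langle\Delta_zv(x)\rangle_x\,d\mu(x)\le\int\langle\Delta_z\phi(x)\rangle_x\,d\mu(x)
\le n\epsilon\qquad\text{for all }v\in\mathcal K .
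\end{equation}
For $s\ge1$ we have $\{V_x\le s\}\subset sS(x)$, and therefore
\[
Y_\phi(x)=\int_0^\infty e^{-s}|\{V_x\le s\}|\,ds\le(1+n!)\,|S(x)| .
\]
The function $z\mapsto\Delta_zv(x)$ is convex and non-negative. If
$z_0\in\frac12S(x)$, Jensen's inequality on $z_0+\frac12S(x)\subset S(x)$ yields
\begin{equation}\label{supbound}
\Delta_{z_0}v(x)\le\frac{2^n}{|S(x)|}\int_{S(x)}\Delta_zv(x)\,dz
\le c\,\langle\Delta_zv(x)\rangle_x .
\end{equation}

\emph{Step 2: nearby sets $S(x)$ are comparable.} Subtract from $\Phi$ a
supporting affine function at $x$. The result is non-negative, and at most
$\epsilon$ on $x+S(x)$. So if $y-x$ and $z$ lie in $\frac12S(x)$, then
$V_y(z)\le2$ and $V_y(z/2)\le1$. That is, $y-x\in\frac12S(x)$ implies
$\frac14S(x)\subset S(y)$. If $y-x\in\frac18S(x)$, it follows that
$x-y\in\frac12S(y)$, and we may exchange $x$ and $y$. Thus
\begin{equation}\label{engulf}
y-x\in\tfrac18S(x)\quad\Longrightarrow\quad\tfrac14S(x)\subset S(y)\subset4S(x).
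\end{equation}

\emph{Step 3: a packing bound.} Let
\[
E(y):=\{p\mid\Phi(y+z)\ge\Phi(y)+p\cdot z-\epsilon\text{ for all }z\}
=\{p\mid\Phi(y)+\Phi^*(p)-y\cdot p\le\epsilon\}.
\]
We claim that
\begin{equation}\label{two}
|E(y)|\,|S(y)|\ge\frac{\epsilon^n}{(n!)^2}\qquad\text{and}\qquad
\int_{[-1,2]^n}|E(y)|\,dy\le c\epsilon^{n/2}.
\end{equation}
Take $p_0\in\partial\Phi(y)$, and let $\psi(z):=\Phi(y+z)-\Phi(y)-p_0\cdot z$ and
$W:=\{\psi\le\epsilon/2\}$. This is a convex body with $0$ in its interior, and
$W\cap(-W)\subset S(y)$. For $p$ in the polar body $W^\circ$, convexity gives
$\frac\epsilon2p\cdot z\le\max\{\frac\epsilon2,\psi(z)\}$ for all $z$. So
$p_0+\frac\epsilon2W^\circ\subset E(y)$. Choose $p_1,\dots,p_n\in W^\circ$
maximizing $D:=|\det(p_1,\dots,p_n)|$. Then $|W^\circ|\ge D/n!$. By Cramer's rule,
every point of $W^\circ$ is a combination of the $p_l$ with coefficients in
$[-1,1]$. Hence $W\cap(-W)$ contains $\{z\mid\sum_l|p_l\cdot z|\le1\}$, which has
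volume $2^n/(n!\,D)$. This proves the first inequality.

For the second, note that $|p|\le c$ whenever $y\in[-1,2]^n$ and $p\in E(y)$, as
one sees by taking $z=p/|p|$. We pass to Minty's variables $(y,s)=(y,y+p)$. For
fixed $s$, the function
\[
y\mapsto\Phi(y)+\Phi^*(s-y)-y\cdot s+|y|^2
\]
is non-negative and $2$-convex. So the set where it is at most $\epsilon$ has
diameter at most $2\sqrt\epsilon$. Integration over $|s|\le c$ completes the proof
of (\ref{two}).

Let $\alpha:=1/272$, and let $x_1,\dots,x_{N'}\in\Theta$ be such that the sets
$x_i+\alpha S(x_i)$ are disjoint. By (\ref{engulf}) and the first part of
(\ref{two}), the integral of $|E(y)|$ over each of them is at least
$(\alpha\epsilon/4)^n/(n!)^2$. The second part gives $N'\le c\epsilon^{-n/2}$.

\emph{Step 4: the partition.} Take such a family with $N'$ maximal. For any
$x\in\Theta$, the set $x+\alpha S(x)$ meets some $x_i+\alpha S(x_i)$, say at $y$.
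By (\ref{engulf}), $S(x)\subset4S(y)\subset16S(x_i)$, so
$x-x_i\in17\alpha S(x_i)=\frac1{16}S(x_i)$. We can therefore partition $\Theta$
into Borel sets $\sigma_i\subset x_i+\frac1{16}S(x_i)$. By (\ref{engulf}) again,
\[
x'-x\in\tfrac18S(x_i)\subset\tfrac12S(x)\qquad\text{for all }x,x'\in\sigma_i .
\]
Suppose $m_i>0$ and fix $x\in\sigma_i$. Let $\psi\ge0$ now denote $v$ minus a
supporting affine function at $x$. By (\ref{supbound}),
$\psi(x')\le\Delta_{x'-x}v(x)\le c\langle\Delta_zv(x)\rangle_x$ for all
$x'\in\sigma_i$. Since $\theta_i$ is the barycenter,
\[
\int_{\sigma_i}v\,d\mu-m_iv(\theta_i)=\int_{\sigma_i}\psi\,d\mu-m_i\psi(\theta_i)
\le c\,m_i\langle\Delta_zv(x)\rangle_x .
\]
Average over $x\in\sigma_i$ with respect to $\mu$ and sum over $i$. By
(\ref{design}) the total is at most $c\epsilon$.
\end{Proof}

The last two lemmas were used in Theorem \ref{lower}.

\begin{definition} A set $Z\subset\re^n$ is a $(\Lambda,T)$-{\sc forest} if its
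points are at mutual distance at least $\Lambda$, and every segment of length $T$
contains a point at distance at most $1$ from $Z$.
\end{definition}

Sets with stronger properties are constructed by Solomon and Weiss \cite{SW}. A
short argument is enough here.

\begin{lemma}\label{forest} For every $\Lambda\ge1$ there are $T\ge1$ and a
$(\Lambda,T)$-forest.
\end{lemma}
\begin{Proof} Let $T$ be a large integer. Take a Poisson process of intensity one
on the torus $\re^n/T\Z^n$, keep the points that have no other point within
distance $\Lambda$, and let $Z$ be their lift to $\re^n$. Given $x$, consider the
event that $B(x,\Lambda+1)$ contains exactly one point of the process and that
this point lies in $B(x,\frac12)$. Its probability is positive and independent of
$T$, and when it occurs the point is kept. A segment of length $T/4$ contains at
least $cT$ centers $x$ whose balls are disjoint in the torus, with
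$c=c(\Lambda)>0$. By independence, the probability that the segment does not come
within $\frac12$ of $Z$ is exponentially small in $T$.

Modulo $T\Z^n$ there are $O(T^{2n})$ segments with endpoints in $\frac1n\Z^n$ and
length in $[T-1,T+1]$. For large $T$, with positive probability all of them come
within $\frac12$ of $Z$. Every segment of length $T$ is within Hausdorff distance
$\frac12$ of one of these.
\end{Proof}

\begin{lemma}\label{spread} Given $\Lambda,T\ge1$ and $\gamma>0$ there is
$\delta>0$ with the following property. Let $Z$ be a $(\Lambda,T)$-forest and
$Z':=Z\cap B(0,T+2)$. Let $\zeta$ and $\zeta_z$, $z\in Z'$, be vectors in $B(0,1)$
with $|\zeta_z-\zeta|\le\delta$. Let $w:\re^n\to\re$ be convex, and put
$\Gamma:=\partial w(B(0,T+6))$ and $\omega:=\diam\Gamma$. Suppose that
\begin{enumerate}
\item[(i)] $\zeta\cdot(p'-p)\ge\gamma\omega$ for some $p\in\partial w(0)$ and
$p'\in\partial w(e_1)$;
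\item[(ii)] $\displaystyle\sum_{z\in Z'}\int_{B(z,2)}
\zeta_z\cdot\big(\nabla w(\theta+\zeta_z)-\nabla w(\theta)\big)\,d\theta\le\delta\omega$.
\end{enumerate}
Then $|\Gamma|\ge\delta\omega^n$.
\end{lemma}
\begin{Proof} Suppose there is a counterexample $w_j$ for each $\delta=1/j$. Then
$\omega_j>0$. After subtracting an affine function and multiplying by a constant,
we may assume $w_j(0)=0$, $p_j=0$ and $\omega_j=1$. The $w_j$ are then
$1$-Lipschitz on $B(0,T+6)$, and $|\Gamma_j|\to0$. The sets $Z'_j$ have bounded
cardinality. Passing to a subsequence, we may assume that:
\begin{itemize}
\item $w_j\to w$ uniformly on this ball, and hence $\nabla w_j\to\nabla w$ in $L^1$;
\item the vectors in (i) converge to $\zeta$ and $p'\in\partial w(e_1)$, with
$\zeta\cdot p'\ge\gamma$, and $0\in\partial w(0)$;
\item the sets $Z_j'$ converge point by point to a finite set $Z'$.
\end{itemize}
Every segment of length $T$ that starts in $B(0,1)$ comes within distance $1$ of
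$Z'$.

The integrands in (ii) are non-negative. In the limit, for each $z\in Z'$ we get
$\zeta\cdot(\nabla w(\theta+\zeta)-\nabla w(\theta))=0$ for a.e.\
$\theta\in B(z,2)$. So $w$ is affine on $[\theta,\theta+\zeta]$ for almost all, and
by continuity all, $\theta\in B(z,2)$. Thus $\zeta\cdot\nabla^2w\,\zeta=0$ in the
interior of $B(z,2)$. Since $\nabla^2w$ is a positive semidefinite matrix of
measures, $\nabla^2w\,\zeta=0$ there. Consequently there is a constant $c_z$ such
that $\zeta\cdot q=c_z$ for every subgradient $q$ of $w$ at an interior point of
$B(z,2)$.

The map $\partial w$ is upper semicontinuous with non-empty compact convex values,
so $\partial w([0,e_1])$ is connected. It contains $0$ and $p'$. Hence there are
$y\in[0,e_1]$ and $q\in\partial w(y)$ with $\zeta\cdot q\ne c_z$ for all $z\in Z'$.
Consider the non-negative convex function $w(\theta)-w(y)-q\cdot(\theta-y)$. If it
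vanished at a point $\theta$ with $|\theta-y|=T$, then $q$ would be a subgradient
at every point of $[y,\theta]$. This is impossible, because that segment meets the
interior of some $B(z,2)$.

So this function is at least $2\tau T$ on the sphere $|\theta-y|=T$, for some
$\tau>0$. For large $j$ and every $q'\in B(q,\tau)$, the minimum of
$w_j(\theta)-q'\cdot\theta$ over $B(y,T)$ is then attained in the interior. Thus
$B(q,\tau)\subset\Gamma_j$, which contradicts $|\Gamma_j|\to0$.
\end{Proof}

\end{document}
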